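# On the probability that bubble date estimators miss the true date

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurozumi and Skrobotov (2023) proved that sample splitting finds the collapse date of a four-regime bubble exactly, with probability approaching one. We ask how often it fails. For Gaussian shocks, we derive asymptotic equivalents of the probabilities of missing the emergence, collapse and recovery dates, together with a lower bound valid for all estimators. Sample splitting attains the bound for emergence and recovery, but in general not for the collapse. If the roots differ from unity at rates $T^{-a}$ and $T^{-b}$, it loses a factor of order $T^{\gamma-\min(a,b)}$, where $\gamma=\max\{1/2,\operatorname{median}(a,b,2/3)\}$. Over a range of rates, it is no more reliable than the date of the highest price. A simple two-step estimator attains the bound for all $a$ and $b$.

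## 1. Introduction

A financial bubble is commonly modelled as a random walk interrupted by a mildly explosive phase and a mildly stationary correction. Its dates can be estimated by recursive unit root statistics (Phillips et al., 2015) or by least squares (Harvey et al., 2017). For least squares, Chong (2001) and Pang et al. (2018) developed the theory of a single change in an autoregressive root. Pang et al. (2021) treated three regimes by estimating one break at a time, as in Bai (1997). Kurozumi and Skrobotov (2023) (KS hereinafter) added the return to a random walk. They showed that a one-break regression on the whole sample hits the collapse date with probability tending to one. The same holds for the other two dates when the explosion is fast enough.

Later work has addressed abrupt collapses (Kejriwal et al., 2025), confidence sets (Kurozumi and Skrobotov, 2026a) and volatility corrections (Kurozumi and Skrobotov, 2026b). However, exact consistency cannot rank estimators, because all estimators with this property have the same degenerate limit. Even the date of the highest absolute price has it. Comparisons have therefore rested on simulated frequencies of a correct date. To our knowledge, not even the rate at which these frequencies approach one is known.

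In this study, we obtain the rates and the constants. First, we prove a lower bound on the probability of a miss, which has the same form for all three dates. Second, we evaluate the sample splitting estimators. The collapse date is found first and most reliably, yet it is the only one of the three that can be estimated inefficiently. Its miss probability has four phases, with boundaries at the exponents $1/2$ and $2/3$. Third, we construct an estimator of the collapse date that attains the bound without knowledge of any parameter.

Three ideas are borrowed. The description of a Gaussian change point estimator by two random walks is due to Hinkley (1970). The role of paths on which an explosion fails to start is familiar from large deviations of autoregressive coefficient estimators (Bercu, 2001; see also Jiang et al., 2022). Our two-step estimator combines a moving sum scan (Eichinger and Kirch, 2018) with re-estimation on a subsample, in the spirit of Bai (1997).

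Section 2 sets out the model. Section 3 gives the bound and the miss probabilities, and Section 4 presents the efficient estimator. Section 5 compares the formulas with published simulations, and Section 6 concludes. The proofs are in the appendix.

## 2. Model and Assumptions

We use the model of KS:

$$
y_t=\begin{cases}
c_0T^{-\eta_0}+y_{t-1}+\varepsilon_t, & 1\le t\le k_e,\\
\phi_a y_{t-1}+\varepsilon_t, & k_e<t\le k_c,\\
\phi_b y_{t-1}+\varepsilon_t, & k_c<t\le k_r,\\
c_1T^{-\eta_1}+y_{t-1}+\varepsilon_t, & k_r<t\le T.
\end{cases}\tag{1}
$$

Here $\phi_a=1+\delta_a$ and $\phi_b=1-\delta_b$, with $\delta_a=c_aT^{-a}$ and $\delta_b=c_bT^{-b}$. The parameters satisfy $c_a,c_b>0$, $a,b\in(0,1)$, $c_0,c_1\ge0$ and $\eta_0,\eta_1>1/2$.

**Assumption 1.** $k_j/T\to\tau_j$ for $j=e,c,r$, where $0<\tau_e<\tau_c<\tau_r<1$.

**Assumption 2.** The $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$, and $y_0=o(T^{1/2})$ is nonrandom.

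Normality is stronger than consistency requires. We impose it because the constants below depend on the law of individual shocks.

For a sample $t_0<t\le t_1$, let

$$
SSR(k):=\min_{\phi}\sum_{t_0<t\le k}(y_t-\phi y_{t-1})^2+\min_{\phi}\sum_{k<t\le t_1}(y_t-\phi y_{t-1})^2 .
$$

The estimator $\hat k_c$ minimizes this criterion on the whole sample, over $1\le k<T$ with $\lambda\le k/T\le1-\lambda$. The trimming satisfies $0\le\lambda<\min(\tau_e,1-\tau_r)$. KS take $\lambda=0$ in their theory and $\lambda>0$ in their simulations.

The estimators $\hat k_e$ and $\hat k_r$ minimize the criterion on $(0,\hat k_c]$ and $(\hat k_c,T]$. As in KS, $k/T$ then ranges over a fixed compact subinterval of $(0,\tau_c)$ or $(\tau_c,1)$ with the true fraction in its interior. If that range does not fit in the subsample, the estimator is defined arbitrarily.

## 3. Miss Probabilities of the Individual Estimators

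The jumps of the autoregressive coefficient at the three dates are

$$
D_e:=\delta_a,\qquad D_c:=\delta_a+\delta_b,\qquad D_r:=\delta_b .
$$

In the cases considered below, the standard deviation of $y_{k_j}/\sigma$ is asymptotically equivalent to $g_j$, where

$$
g_e:=\sqrt{k_e},\qquad g_c:=g_e\phi_a^{k_c-k_e},\qquad g_r:=g_c\phi_b^{k_r-k_c}.
$$

Let $X_n$ be a random walk with standard normal steps. For $\mu>0$, put

$$
q(\mu):=P(X_n+n\mu>0\text{ for all }n\ge1)=\exp\Big\{-\sum_{n\ge1}n^{-1}\Phi(-\mu\sqrt n)\Big\},
$$

and set $q(\infty):=1$. The series is Spitzer's (1956) formula, and we use it only for numerical evaluation. Define

$$
\kappa:=\int_{\mathbb R}\{1-q(|v|/2)^2\}\,dv\approx3.56,\qquad P_j^*:=\frac{\kappa}{\sqrt{2\pi}\,g_jD_j}.\tag{2}
$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $j=c$, or $j=e$ and $a<1/2$, or $j=r$ and $a<b$. Let $P^{(i)}$ be the law of the sample when $k_j$ is replaced by $k_j+i$. Every estimator $\check k$, even one that uses the true values of all the other parameters, satisfies*

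$$
\liminf_{m\to\infty}\ \liminf_{T\to\infty}\ \frac1{(m+1)P_j^*}\sum_{i=0}^mP^{(i)}(\check k\ne k_j+i)\ge1 .
$$

A bounded shift of $k_j$ changes $P_j^*$ by a factor $1+o(1)$. We therefore call an estimator *efficient* if its miss probability is $P_j^*(1+o(1))$ along every sequence of dates satisfying Assumption 1.

To describe $\hat k_c$, let

$$
\gamma:=\max\{1/2,\ \operatorname{median}(a,b,2/3)\}.
$$

Note that $\gamma=1/2$ if and only if $\max(a,b)\le1/2$. Let $Z$ be a Brownian bridge from $0$ to $0$ on $[0,\tau_e]$, zero on $[\tau_e,\tau_r]$, and an independent Brownian motion started from $0$ on $[\tau_r,1]$. Put $J_a:=\int_0^{\tau_e}Z^2$, $J_b:=\int_{\tau_r}^1Z^2$ and

$$
\Psi(r,p):=\frac{(p+Z(r)^2-r)^2}{4\int_0^rZ^2}+\frac{(p+Z(r)^2-Z(1)^2+1-r)^2}{4\int_r^1Z^2}.
$$

If $\gamma=1/2$ and $\lambda>0$, define $\rho\ge0$ by letting $\rho^2$ be the larger root of the quadratic equation $\Psi(\tau_c,p)=\max_{\lambda\le r\le1-\lambda}\Psi(r,0)$. If $\gamma>1/2$, let $\rho:=0$.

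For $x\neq0$ and $B_a,B_b>0$, define

$$
\begin{aligned}
\alpha_0&:=(\delta_a^{-1}+2B_a/x^2)^{-1}, &\qquad \mu_a&:=|x|(\delta_a-\alpha_0/2+\beta_0/2),\\
\beta_0&:=(\delta_b^{-1}+2B_b/x^2)^{-1}, & \mu_b&:=|x|(\delta_b-\beta_0/2+\alpha_0/2).
\end{aligned}\tag{3}
$$

Let $m_a(v),m_b(v)\in(0,\infty]$ be the limits of $\mu_a,\mu_b$ as $T\to\infty$ when $x=vT^\gamma$, $B_a=T^2J_a$ and $B_b=T^2J_b$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $\lambda>0$ or $\gamma>1/2$, then*

$$
P(\hat k_c\ne k_c)\sim\frac{\Lambda T^\gamma}{\sqrt{2\pi}\,g_c},\qquad
\Lambda:=\int_{\mathbb R}E\big[1-1\{|v|>\rho\}\,q(m_a(v))\,q(m_b(v))\big]dv\in(0,\infty).
$$

*(ii) If $\lambda=0$ and $\gamma=1/2$, then $g_cT^{-\gamma}P(\hat k_c\ne k_c)$ is bounded away from zero and is $O((\log T)^8)$.*

Part (i) includes the boundaries between the phases. Inside the phases, taking limits in (3) gives the following values, where $\kappa_p:=\int_{\mathbb R}\{1-q(|v|^p)\}dv$.

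| Phase | $\Lambda T^\gamma$ is equivalent to |
|---|---|
| $\max(a,b)<1/2$ | $2E[\rho]\,T^{1/2}$ |
| $1/2<\max(a,b)<2/3$, $a\ne b$ | $\kappa_1/\min(\delta_a,\delta_b)$ |
| $\min(a,b)<2/3<\max(a,b)$ | $\kappa_3E[(4J)^{1/3}]\,T^{2/3}$, with $J=J_a$ if $a<b$ and $J=J_b$ otherwise |
| $\min(a,b)>2/3$ | $\kappa/(\delta_a+\delta_b)$ |

**Corollary 1.** *Under the conditions of Theorem 2(i), $P(\hat k_c\ne k_c)/P_c^*$ has exact order $T^{\gamma-\min(a,b)}$. It is bounded if and only if $\min(a,b)\ge2/3$ or $a=b\ge1/2$. It tends to one if $\min(a,b)>2/3$.*

The result has the following interpretation. The height $x=y_{k_c}$ of the bubble has a nearly flat density on an exponentially wide range. A miss occurs when $x$ happens to be of only polynomial size, and $\Lambda T^\gamma$ measures the set of heights at which the estimator fails.

There are two ways to fail. If $|x|$ is of order $T^{1/2}$, a fluctuation in one of the random walk regimes can give a better fit than the bubble. For larger $|x|$, a neighbouring date can still win, because the regression compares local growth rates with the midpoint of its two fitted coefficients. Suppose that $a<b$. The initial random walk dilutes the first fitted coefficient from $1+\delta_a$ to $1+\alpha_0$, where $\alpha_0$ is of order $\min(\delta_a,x^2/T^2)$. Observations after the peak are then classified reliably only if $|x|\delta_b$ or $|x|\alpha_0$ is large. This requires $|x|\gg\min\{T^b,\max(T^a,T^{2/3})\}$, which explains the median.

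A natural benchmark is the date $\bar k_c$ that maximizes $|y_k|$ over the same range as $\hat k_c$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and let $\gamma':=\max(1/2,a,b)$. For some $\Lambda'\in(0,\infty)$,*

$$
P(\bar k_c\ne k_c)\sim\frac{\Lambda'T^{\gamma'}}{\sqrt{2\pi}\,g_c}.
$$

*If $1/2<\max(a,b)<2/3$, then $P(\hat k_c\ne k_c)/P(\bar k_c\ne k_c)\to1$.*

Thus the regression improves on the order of the benchmark only if $\max(a,b)>2/3$ and $a\ne b$.

After the split, the one-break model is correctly specified up to the small drift, and no efficiency is lost.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $a<1/2$, then $P(\hat k_e\ne k_e)\sim P_e^*$.*

*(ii) If $a<b$, then $P(\hat k_r\ne k_r)\sim P_r^*$.*

**Remark 1.** Theorems 2 and 4 sharpen the three exact consistency statements in KS, namely their Theorems 1, 2(i) and 3(i). The rates differ greatly. The probability $P_e^*$ is of order $T^{a-1/2}$, whereas $P_c^*$ and $P_r^*$ vanish faster than any power of $T$.

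## 4. Efficient Estimation of the Collapse Date

Both sources of inefficiency involve observations far from $k_c$, so we use short windows only. Let $h:=\lceil(\log T)^2\rceil$.

*Step 1.* Let $k^\circ$ maximize $|2y_k-y_{k-h}-y_{k+h}|$ over $2h\le k\le T-2h$. Let $\varsigma$ be the sign of this second difference at $k^\circ$.

*Step 2.* Average the slopes on the two sides of $k^\circ$, and take the peak of the detrended series:

$$
\hat m:=\frac{(y_{k^\circ-h}-y_{k^\circ-2h})+(y_{k^\circ+2h}-y_{k^\circ+h})}{2h},\qquad
\tilde k_c:=\arg\max_{|k-k^\circ|\le h}\varsigma\,(y_k-\hat mk).
$$

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold. For all $a,b\in(0,1)$, $P(\tilde k_c\ne k_c)\sim P_c^*$. Theorem 4 remains true when the sample is split at $\tilde k_c$.*

Hence the bound of Theorem 1 is sharp for all three dates, and it is attained with $O(T)$ operations.

## 5. Comparison with Published Simulations

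KS simulate (1) with $(\tau_e,\tau_c,\tau_r)=(0.4,0.6,0.7)$. For $\phi_a=1.05$ and $\phi_b=0.98$, they report that $\hat k_r$ is correct in about 75% of samples when $T=400$, and about 100% when $T=800$. Formula (2) gives $1-P_r^*=74.6\%$ and $99.2\%$, with no fitted quantity. The agreement at $T=400$ is closer than a first-order formula guarantees.

In their parametrization $c_a=c_b=1$, all their designs have $b<2/3$ and $a\ne b$. They therefore lie in the region where $\hat k_c$ is inefficient in order. We have run no new simulations, and we do not claim that $\tilde k_c$ is better at those sample sizes. Its theory uses $hD_c\to0$, whereas $hD_c>1$ in those designs.

## 6. Concluding Remarks

The probability of a miss separates bubble date estimators that exact consistency treats alike. By this criterion, sample splitting is efficient for the emergence date when $a<1/2$ and for the recovery date when $a<b$. For the collapse date, it can lose a power of the sample size, and a local estimator removes the loss.

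For the untrimmed estimator with $\max(a,b)\le1/2$, we have determined the miss probability only up to a logarithmic factor. We have not treated non-Gaussian shocks or the joint estimator of Harvey et al. (2017).

# Appendix

Appendix A proves the theorems from the lemmas of Appendix B. By scale invariance, we take $\sigma=1$. Write $u_t$ for $\varepsilon_t$ plus the drift at time $t$, and put

$$
\ell:=(\log T)^2,\qquad H:=\lceil\ell^7\rceil,\qquad \bar a:=\max(a,b).
$$

The positive constants $c,C,\nu$ may change from line to line, and $T$ is large throughout. A quantity is *negligible* if it is $O(T^{-K})$ for every $K$. The *energy* of an interval $I$ is $\sum_{t\in I}y_{t-1}^2$.

Pathwise $o(\cdot)$ and $O(\cdot)$ bounds are deterministic and uniform over the stated events and ranges. They may depend on a fixed cutoff $v_0>0$.

## A. Proofs of Theorems

We first represent the sample as a function of its value at $k_c$. On $[k_e,k_r]$, define $d_t$ and $w_t$ by

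$$
d_{k_c}=1,\quad w_{k_c}=0,\qquad d_t=\phi d_{t-1},\quad w_t=\phi w_{t-1}+\varepsilon_t .
$$

Here $\phi=\phi_a$ for $t\le k_c$, where the recursions are solved backward, and $\phi=\phi_b$ for $t>k_c$. Extend both sequences linearly on $[0,k_e]$ so that they vanish at $0$, and as constants on $[k_r,T]$. Let

$$
z_t:=\begin{cases}(1-t/k_e)y_0+\sum_{i\le t}\varepsilon_i-(t/k_e)\sum_{i\le k_e}\varepsilon_i,&t\le k_e,\\ 0,&k_e<t\le k_r,\\ \sum_{k_r<i\le t}u_i,&t>k_r,\end{cases}
\qquad y_t(x):=xd_t+w_t+z_t .
$$

The sample equals $y(x)$ at $x=y_{k_c}$. The three objects $z$, $(\varepsilon_t)_{k_e<t\le k_r}$ and $y_{k_e}$ are independent. The last is normal with mean $o(\sqrt T)$ and variance $k_e$. Integrating over it and substituting $y_{k_e}=xd_{k_e}+w_{k_e}$ gives, for any Borel set $A$ of paths,

$$
P(y\in A)=\frac1{\sqrt{2\pi}\,g_c}\int_{\mathbb R}E\Big[\exp\Big\{-\frac{(xd_{k_e}+w_{k_e}-Ey_{k_e})^2}{2k_e}\Big\}1\{y(x)\in A\}\Big]dx.\tag{A.1}
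$$

The exponential weight is at most one. It tends to one in probability uniformly over $|x|\le T^4$, because $d_{k_e}$ is negligible and $w_{k_e}=O_p(T^{a/2})$.

Let $\mathcal E_x:=\{\max_t(|w_t|+|z_t|)\le|x|/T^2\}$. Each $w_t$ and $z_t$ is normal with mean and standard deviation $O(\sqrt T)$, so

$$
\int_{|x|>T^4}P(\mathcal E_x^c)\,dx\to0.\tag{A.2}
$$

We also use the standard Gaussian random walks

$$
X_n^-:=\operatorname{sgn}(x)\sum_{k_c-n<t\le k_c}\varepsilon_t,\qquad X_n^+:=-\operatorname{sgn}(x)\sum_{k_c<t\le k_c+n}\varepsilon_t\qquad(n\le H).
$$

They are independent of each other and of $z$. From now on, (3) is evaluated at $B_a:=\sum_{t\le k_e}z_{t-1}^2$ and $B_b:=\sum_{t>k_r}z_{t-1}^2$.

**Proof of Theorem 1.** Fix $m$. The laws $P^{(0)},\dots,P^{(m)}$ agree up to time $k_j$, and they have the same transitions after time $k_j+m$. The variable $y_{k_j}$ is normal with mean $o(g_j)$ and variance $g_j^2(1+o(1))$, and $g_jD_j\to\infty$. Hence the density of $V:=D_jy_{k_j}$, multiplied by $\sqrt{2\pi}g_jD_j$, tends to one pointwise.

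Let $r_1,\dots,r_m$ be the residuals at times $k_j+1,\dots,k_j+m$, computed with the coefficient and drift of the later regime. Then $(V,r)$ is sufficient for $i$.

Given $V=v$, the vector $r$ is normal under $P^{(i)}$. Its covariance tends to the identity, and its mean tends to $(\pm v1\{n\le i\})_{n\le m}$, where the sign depends only on $j$. Indeed, the coefficients tend to one, while $D_j$ and the drifts tend to zero. These conditional laws thus converge in total variation, so the conditional Bayes error for a uniform prior on $i$ converges too.

In the limit, the Bayes rule maximizes the likelihood. Under $i$, the log likelihood at $i$ exceeds that at $i\pm n$ by $|v|(X_n+n|v|/2)$, with independent walks on the two sides. The limiting Bayes error is therefore

$$
e_m(v)=1-\frac1{m+1}\sum_{i=0}^mq_i(|v|/2)\,q_{m-i}(|v|/2),
$$

where $q_i(\mu):=P(X_n+n\mu>0\text{ for }1\le n\le i)$ decreases to $q(\mu)$. By Fatou's lemma, the inner lower limit in the theorem is at least $\kappa^{-1}\int e_m$. Since $e_m(v)\to1-q(|v|/2)^2$, a second application of Fatou's lemma completes the proof. ∎

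**Proof of Theorem 2.** First let $|x|>T^4$ and work on $\mathcal E_x$. Apply Lemma 2(ii) with $\theta_t=0,\delta_a,-\delta_b,0$ in the four regimes. Both $\|\tilde u\|$ and $Q(k_c)^{1/2}$ are $O(|x|T^{-3/2})$, whereas $Q(k)^{1/2}\ge c|x|/T$ for $k\neq k_c$. Thus $y(x)$ is dated correctly. By (A.2), this range contributes $o(1)$ to the integral in (A.1).

Now write $x=vT^\gamma$. We claim that

$$
2\mu_a\ge|x|(\delta_a+\beta_0)\ge c\min(|v|,\ |v|^3T^2/B_b),\tag{A.3}
$$

and symmetrically for $\mu_b$. The first inequality follows from $\alpha_0\le\delta_a$. The second is immediate if $a\le\gamma$. If $a>\gamma$, then $\gamma\ge\max(b,2/3)$, and it follows from $\beta_0\ge\frac12\min\{\delta_b,x^2/(2B_b)\}$.

(i) Let $p_T(v)$ be the probability that $y(vT^\gamma)$ is misdated. Put $\rho_T:=0$ if $\gamma>1/2$, and otherwise take $\rho_T$ from Lemma 5. On the event $\mathcal G_T$ of Lemma 3, Lemmas 4–6 give the following for $v_0\le|v|\le T^{4-\gamma}$.

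- If $v^2\le\min(\rho_T^2-1/\ell,\ \ell^8)$, there is a miss.
- If $v^2\ge\rho_T^2+1/\ell$, only dates with $|k-k_c|\le H$ compete with $k_c$, and these comparisons have the form (B.8).

The variables $\rho_T,B_a,B_b$ are functions of $z$, and $(\rho_T,B_a/T^2,B_b/T^2)\Rightarrow(\rho,J_a,J_b)$. Conditioning on $z$ and using Lemma 1, we obtain

$$
p_T(v)\to E\big[1-1\{|v|>\rho\}q(m_a(v))q(m_b(v))\big]
$$

for every $v\ne0$ such that $|v|$ is not an atom of $\rho$.

For $1\le|v|\le T^{4-\gamma}$, Lemma 1 and (A.3) give

$$
p_T(v)\le P(\mathcal G_T^c)+P(\rho_T^2+1/\ell>v^2)+32E[\mu_a^{-2}+\mu_b^{-2}]\le P(\mathcal G_T^c)+C/v^2 .
$$

Here we used that $E\rho_T^2$, $E(B_a/T^2)^2$ and $E(B_b/T^2)^2$ are bounded. Since $T^4P(\mathcal G_T^c)\to0$, dominated convergence in (A.1) gives the stated limit and $\Lambda<\infty$.

It remains to show that $\Lambda>0$. If $\gamma=1/2$, then $\Psi(\cdot,0)$ is strictly convex on $[\tau_e,\tau_r]$. It is therefore not maximal at $\tau_c$, and $\rho>0$. If $1/2<\gamma\le2/3$, then $|x|\alpha_0$, $|x|\beta_0$ and $|x|\min(\delta_a,\delta_b)$ have finite limits. If $\gamma>2/3$, then $|x|D_c$ has a finite limit. In the last two cases, $m_a(v)$ or $m_b(v)$ is finite, so the integrand is positive.

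(ii) For the lower bound, apply Lemma 5 with any admissible positive trimming. A date that beats $k_c$ in the trimmed range also does so in the untrimmed range. For the upper bound, use $p_T(v)\le1$ for $|v|\le\ell^4$. For $\ell^4<|v|\le T^{7/2}$, Lemmas 4 and 6 give $p_T(v)\le P(\mathcal G_T^c)+C/v^2$ as before. ∎

**Proof of Theorem 3.** For $|x|>T^4$ there is no miss on $\mathcal E_x$, because $1-d_k\ge c/T$ for $k\ne k_c$. Now let $x=vT^{\gamma'}$ with $|v|\ge v_0$ and $|x|\le T^4$, and work on $\mathcal G_T$. Put $n:=|k-k_c|$.

If $k\in[k_e,k_r]$ and $n>H$, then by (B.2),

$$
|x|-|y_k(x)|\ge c|x|\min(1,nT^{-\bar a})-\ell\min(\sqrt n,T^{\bar a/2})>0 .
$$

If $n\le H$, summing (1) shows that $|x|-|y_k(x)|$ equals $X_n^-+n|x|\delta_a(1+o(1))$ on the left of $k_c$, and $X_n^++n|x|\delta_b(1+o(1))$ on the right. If $k\notin[k_e,k_r]$, then $y_k(x)=z_k+o(\sqrt T)$. Moreover, $P(\max_k|z_k|>|x|/2)\le C/v^2$.

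Lemma 1 and dominated convergence in (A.1) now give the result, with

$$
\Lambda'=\int_{\mathbb R}E\big[1-1\{|v|>\rho'\}q(|v|A_a)q(|v|A_b)\big]dv .
$$

Here $A_a:=\lim T^{\gamma'}\delta_a$ and $A_b:=\lim T^{\gamma'}\delta_b$. Also $\rho':=\max_{\lambda\le r\le1-\lambda}|Z(r)|$ if $\gamma'=1/2$, and $\rho':=0$ otherwise. Either $\rho'>0$ or $\min(A_a,A_b)<\infty$, so $\Lambda'>0$.

If $1/2<\bar a<2/3$, then $\gamma=\gamma'$, and $|x|\alpha_0$ and $|x|\beta_0$ are $O_p(T^{3\gamma-2})=o_p(1)$. Hence $\Lambda=\Lambda'$. ∎

**Proof of Theorem 4.** Let $j\in\{e,r\}$ and $\delta:=D_j$. By Theorem 2, $P(\hat k_c\ne k_c)=O(T/g_c)=o(P_j^*)$, so we may split the sample at $k_c$. Put

$$
Y:=y_{k_e-H}\quad(j=e),\qquad Y:=\phi_b^{k_r-k_c}y_{k_c}\quad(j=r).
$$

Then $Y$ is normal with mean $o(g_j)$ and variance $g_j^2(1+o(1))$. It is independent of the shocks after time $k_j-H$.

*Large values of $Y$.* A miss with $|Y|>T^4$ has probability $o(P_j^*)$. For $j=e$, this is a Gaussian tail bound. For $j=r$, we have $Q(k_r)=0$ in Lemma 2(ii), which excludes a miss when $\max_{t>k_c}|u_t|\le|Y|/T^2$. The remaining probability is at most $Cg_r^{-1}\int_{T^4}^\infty T\exp(-cx^2/T^4)dx$.

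*A regular event.* Consider the following properties of the relevant subsample.

1. All $|\varepsilon_t|\le\ell$. In the explosive regime, the sums $\sum_{k_e<i\le t}\phi_a^{k_e-i}\varepsilon_i$ are at most $\ell\delta^{-1/2}$ in modulus. In the collapsing regime, the same holds for $\sum_{k_c<i\le t}\phi_b^{t-i}\varepsilon_i$.
2. Every interval of length $n\ge\ell^2$ in the unit root regime has energy at least $n^2/\ell^2$.
3. $|\sum_Iy_{t-1}u_t|\le\ell\sqrt s$ for every interval $I$ of energy $s\ge1$.

On $\{|Y|\le T^4\}$, these fail with negligible probability. For $j=r$, this holds conditionally on $Y$, uniformly. The first property follows from Gaussian tails, and the second is proved as (B.3).

For the third, the exponential martingale gives $P(|\sum_Iy_{t-1}\varepsilon_t|\ge p,\ s\le s')\le2\exp\{-p^2/(2s')\}$. Under the first property, all energies are below $2^T$. Take $s'=2^i$ and $p=\ell2^{(i-3)/2}$, and sum over $1\le i\le T$ and over $I$. The drift contributes $o(\sqrt s)$ by the Cauchy–Schwarz inequality.

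The exceptional event has probability $o(P_j^*)$. For $j=e$, this is because $P_e^*$ is of polynomial order. For $j=r$, it is because $P(|Y|\le T^4)\le CT^4/g_r$.

*The comparisons.* Assume the three properties and $v_0/\delta\le|Y|\le T^4$. Then $y_t=Y(1+O(T^{-\nu}))$ for $|t-k_j|\le H$. The regressor next to the split, $y_{k_c-1}$ or $y_{k_c}$, exceeds every power of $T$ in modulus. So for every admissible $k$, both segments have energy at least $cT^2/\ell^2$.

Apply Lemma 2(i) with $k^*=k_j$. The fitted slopes are within $O(\ell^2/T)$ of the true ones, so $D=-\delta(1+o(1))$. For $k=k_j-n$,

$$
\xi=\sum_Iy_{t-1}u_t-\frac sL\sum_{t_0<t\le k_j}y_{t-1}u_t .
$$

The same expression for $(t_0,k]$, with $L-s$ in place of $s$, equals $-\xi$. Hence $\xi^2\le4\ell^2\min(s,L-s)$. The last term of (B.1) is then at most $8\ell^2s(L^{-1}+R^{-1})=o(\delta^2s)$. It follows that $SSR(k)-SSR(k_j)$ has the sign of $\delta s(1+o(1))/2-\xi$.

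For $n>H$ this is positive, because $\delta\sqrt s\ge v_0\sqrt H/2\gg\ell$. For $n\le H$, division by $|Y|$ turns it into

$$
-\operatorname{sgn}(Y)\sum_I\varepsilon_t+n\,\frac{\delta|Y|}2(1+o(1))+o(1).
$$

The case $k>k_j$ is symmetric and involves an independent walk.

The density of $\delta Y$, multiplied by $\sqrt{2\pi}g_j\delta$, is bounded and tends to one pointwise. Lemma 1 and dominated convergence give

$$
\sqrt{2\pi}\,g_j\delta\;P(\hat k_j\ne k_j,\ \delta|Y|\ge v_0)\to\int_{|v|\ge v_0}\{1-q(|v|/2)^2\}dv .
$$

On the same scale, the event $\delta|Y|<v_0$ contributes at most $2v_0+o(1)$. Let $v_0\downarrow0$. ∎

**Proof of Theorem 5.** Use (A.1) with $x=v/D_c$, where $|v|\ge v_0$ and $|x|\le T^4$. The increment bounds in the proof of Lemma 3 show that, outside an event of negligible probability, all increments of $w+z$ over at most $h$ periods are bounded by $h^{7/8}$.

Since $d$ is negligible near and outside the endpoints of $[k_e,k_r]$, a Taylor expansion gives, uniformly in $k$,

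$$
2d_k-d_{k-h}-d_{k+h}=D_c(h-|k-k_c|)_++O(h^2D_c^2).
$$

The second difference in Step 1 is therefore $v\{(h-|k-k_c|)_++o(h)\}$. Hence $k^\circ-k_c=o(h)$ and $\varsigma=\operatorname{sgn}(x)$. The two windows in $\hat m$ then lie on opposite sides of $k_c$, so

$$
\hat m=x(\delta_a-\delta_b)/2+o(|v|).
$$

By (1), the objective of Step 2 at $k_c$ exceeds that at $k_c\pm n$ by

$$
X_n^\pm+n(|v|/2)(1+o(1)),\qquad 1\le n\le2h.
$$

The search range contains all dates within $h/2$ of $k_c$, and none farther than $2h$. By Lemma 1, the miss probability for $y(x)$ tends to $1-q(|v|/2)^2$. For $|v|\ge1$, it is at most $C/v^2$ plus a negligible term.

For $|x|>T^4$, the event $\mathcal E_x$ implies $\max_t|w_t+z_t|=o(|v|)$. The same calculation then gives the differences $n(|v|/2)(1+o(1))>0$, so there is no miss.

Now (A.1), (A.2) and dominated convergence give $P(\tilde k_c\ne k_c)\sim P_c^*$. The proof of Theorem 4 used $\hat k_c$ only through the bound $O(T/g_c)$, which $\tilde k_c$ also satisfies. ∎

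## B. Lemmas

**Lemma 1.** *Let $n_T\to\infty$, $\epsilon_T\to0$ and $\mu_T>0$ be nonrandom. Suppose that $|U_n-X_n-n\mu_T|\le\epsilon_T(n\mu_T+1)$ for $1\le n\le n_T$.*

*(i) If $\mu_T\to\mu\in(0,\infty]$, then $P(\min_nU_n>0)$ and $P(\min_nU_n\ge0)$ both tend to $q(\mu)$.*

*(ii) If $\epsilon_T\le1/2$, then $P(\min_nU_n\le0)\le32/\mu_T^2$.*

**Proof.** The variable $\max_{n\le n_T}(-X_n/n)$ converges almost surely to $\sup_n(-X_n/n)$. Since $X_n/n\to0$, this supremum is finite and is attained whenever it is positive. It thus has no positive atom, and (i) follows.

Part (ii) is trivial for $\mu_T<4$. Otherwise $U_n\ge X_n+n\mu_T/4$, and the probability is at most $\sum_{n\ge1}\exp(-n\mu_T^2/32)\le32/\mu_T^2$. ∎

We view $SSR(k)$ as arising from the regression of $\Delta y_t$ on $y_{t-1}$. For a split at $k^*$, let $L$ and $R$ be the energies of the left and right segments. Let $\alpha$ and $-\beta$ be their fitted slopes, and put $D:=\alpha+\beta$. Part (i) of the next lemma is a variant of the decompositions in Chong (2001).

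**Lemma 2.** *(i) For $k<k^*$, let $I=(k,k^*]$ have energy $s<L$, and put $\xi:=\sum_Iy_{t-1}(\Delta y_t-\alpha y_{t-1})$. Then*

$$
\Big(1+\frac sR\Big)\{SSR(k)-SSR(k^*)\}=D^2s+2D\xi-\xi^2\Big(\frac1L+\frac1R\Big)\frac L{L-s}.\tag{B.1}
$$

*For $k>k^*$, the same holds with $L$ and $R$ interchanged, $I=(k^*,k]$ and $\xi:=-\sum_Iy_{t-1}(\Delta y_t+\beta y_{t-1})$.*

*(ii) Write $\Delta y_t=\theta_ty_{t-1}+\tilde u_t$. Let $Q(k)$ be the criterion with $\Delta y_t$ replaced by $\theta_ty_{t-1}$. Then $|SSR(k)^{1/2}-Q(k)^{1/2}|\le\|\tilde u\|$, the Euclidean norm. For $k\ne k^*$,*

$$
Q(k)\ge\tfrac12(\theta_{k^*}-\theta_{k^*+1})^2\min(y_{k^*-1}^2,y_{k^*}^2).
$$

**Proof.** (i) Moving $I$ to the right segment without changing the slopes adds $D^2s+2D\xi$ to the sum of squares. Refitting the two slopes subtracts $\xi^2/(L-s)$ and $(\xi+Ds)^2/(R+s)$. Rearranging gives (B.1). The other side is symmetric.

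(ii) Residual projections are contractions. For $k\ne k^*$, the observations $k^*$ and $k^*+1$ share a fitted slope. ∎

**Lemma 3.** *There are events $\mathcal G_T$, not depending on $x$, such that $P(\mathcal G_T^c)$ is negligible and the following hold on $\mathcal G_T$. For all $t$ and $t'$,*

$$
|\varepsilon_t|\le\ell,\qquad|w_t|\le\ell T^{\bar a/2},\qquad|w_t-w_{t'}|+|z_t-z_{t'}|\le\ell|t-t'|^{1/2}.\tag{B.2}
$$

*For every interval $I$ of length $n\ge\ell^2$ in the first or fourth regime,*

$$
\sum_Iz_{t-1}^2\ge n^2/\ell^2,\qquad\sum_I(w_{t-1}+z_{t-1})^2\ge n^2/\ell^2.\tag{B.3}
$$

*Finally,*

$$
\max_k\Big|\sum_{t\le k}(\Delta w_t+\Delta z_t)^2-k\Big|\le T^{1-\nu}.\tag{B.4}
$$

*Moreover, for a given such interval with $n\ge cT$, every fixed moment of $T^2/\sum_Iz_{t-1}^2$ is $O(1)$.*

**Proof.** Read away from $k_c$, the sequence $w$ is a stable autoregression started at zero on each side. Its variance is $O(1/\delta)$, with $\delta=\delta_a$ or $\delta_b$. Its increment over $n$ periods has variance at most $n+C\min(1,n\delta)^2/\delta\le Cn$. Hence all increments of $w$ and $z$ over $n$ periods are normal with mean and standard deviation $O(\sqrt n)$. A union bound gives (B.2).

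Next, $\Delta w_t+\Delta z_t-\varepsilon_t$ is normal with mean and standard deviation $O(T^{-\min(a,b)/2})$. Together with chi-square concentration, this gives (B.4).

For (B.3), condition on $w$ and on the first and last values of $z$ in the sum. The remaining values are normal, and their precision matrix is the tridiagonal second difference matrix of order $n-2$. The $i$th largest eigenvalue of their covariance is thus at least $(n-1)^2/(\pi i)^2$.

By Anderson's (1955) inequality, shifting a centred normal vector cannot increase the probability of a centred ball. So for any $m\le n-2$, each sum in (B.3) stochastically dominates $(n-1)^2\chi_m^2/(\pi m)^2$. Taking $m=\lceil\ell\rceil$ and using $P(\chi_m^2\le m/2)\le e^{-m/16}$ gives (B.3). Taking $m$ fixed and large gives the moment bound. ∎

In the remaining lemmas, $y=y(x)$, $k^*=k_c$ and $v_0T^\gamma\le|x|\le T^4$. Pathwise statements hold on $\mathcal G_T$. Let

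$$
S_k:=\sum_{t\le k}y_{t-1}^2,\qquad N_k:=\sum_{t\le k}y_{t-1}\Delta y_t=\tfrac12\Big\{y_k^2-y_0^2-\sum_{t\le k}(\Delta y_t)^2\Big\}.
$$

With the convention $0/0=0$, minimizing $SSR$ is the same as maximizing $F:=F_1+F_2$, where

$$
F_1(k):=N_k^2/S_k,\qquad F_2(k):=(N_k-N_T)^2/(S_T-S_k).
$$

We record two estimates. Outside $(k_e,k_r)$, $xd_t$ is negligible. Also $cT^2/\ell^2\le B_a,B_b\le T^2\ell^2$ and $\sum w_t^2=O(\ell^2T^{1+\bar a})$. The triangle inequality for the Euclidean norm gives

$$
L=\Big(\frac{x^2}{2\delta_a}+B_a\Big)(1+o(1)),\qquad R=\Big(\frac{x^2}{2\delta_b}+B_b\Big)(1+o(1)).\tag{B.5}
$$

Next, let $k=k_c-n$ with $1\le n\le K/\delta_a$ for a fixed $K$. Put $\zeta:=1-d_k^2$ and $e_n:=\ell\sqrt n/|x|$. Then $\zeta$ has exact order $n\delta_a$, and $e_n=o(1)$. On $[k,k_c]$ we have $y_t=x(d_t+O(e_n))$, with $d_t\ge e^{-K}$. In addition, $\sum_I(\Delta y_t)^2=x^2O(\delta_a\zeta+e_n^2)$. Therefore

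$$
s=\frac{x^2\zeta}{2\delta_a}(1+o(1)),\qquad N_{k_c}-N_k=\frac{x^2}2\{\zeta(1+o(1))+O(e_n)\}.\tag{B.6}
$$

The same holds for $k=k_c+n$, with $\delta_b$ in place of $\delta_a$.

**Lemma 4.** *If $|x|\ge\ell^4\sqrt T$, then $F(k)<F(k_c)$ for all $1\le k<T$ with $|k-k_c|>H$. Furthermore, with $\underline\delta:=\min(\delta_a,\delta_b)$,*

$$
D>0,\qquad\frac{L^{-1}+R^{-1}}D\le\frac{\ell^{14}}{x^2},\qquad\alpha-\alpha_0=o(\alpha_0+\underline\delta),\qquad\beta-\beta_0=o(\beta_0+\underline\delta).\tag{B.7}
$$

**Proof.** We have $\sum_t(\Delta y_t)^2\le C(D_cx^2+T\ell^2)=o(x^2)$. Hence $N_{k_c}\sim x^2/2$ and $N_T=o(x^2)$. By (B.5), $\alpha\sim\alpha_0$, $\beta\sim\beta_0$ and $D\sim x^2(L^{-1}+R^{-1})/2$, which proves (B.7). Also $F_1(k_c)\sim\alpha x^2/2$ and $F_2(k_c)\sim\beta x^2/2$, and each is at least $c\ell^{14}$.

We treat $k=k_c-n$. For the other side, interchange $N_k$ with $N_k-N_T$, $S_k$ with $S_T-S_k$, and $a$ with $b$. This changes only the sign of the sum of squared increments, which we bound in modulus.

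*Case 1: $n>K/\delta_a$.* The constants in this case do not depend on $K$. We have $d_k^2\le2e^{-2K}$ and $|N_k|\le C(x^2d_k^2+T\ell^2)$. Since $S_T-S_k\ge R$,

$$
F_2(k)\le C(d_k^2+o(1))^2F_2(k_c).
$$

For $F_1(k)$ there are four possibilities.

- Suppose that $x^2d_k^2\ge T\ell^3$. The $\lceil1/\delta_a\rceil$ dates before $k$ then lie in the explosive regime, and $y_t\sim xd_t$ there. So $S_k\ge c(x^2d_k^2/\delta_a+B_a)\ge cd_k^2L$, and $F_1(k)\le Cd_k^2F_1(k_c)$.
- Suppose that $x^2d_k^2<T\ell^3$ and $k\ge k_e$. Then $S_k\ge cT^2/\ell^2$, so $F_1(k)\le C\ell^8$.
- Suppose that $\ell^2\le k<k_e$, and let $\bar y:=\max_{t\le k}|y_t|$. Then $|N_k|\le C(\bar y\ell\sqrt k+k\ell^2)$. If $\bar y\ge4\ell\sqrt k$, then $S_k\ge k\bar y^2/4$ by (B.2). Otherwise use $S_k\ge ck^2/\ell^2$ from (B.3). Either way, $F_1(k)\le C\ell^6$.
- Suppose that $k<\ell^2$. Then $F_1(k)\le\sum_{t\le k}(\Delta y_t)^2\le C\ell^4$.

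Thus $F(k)\le F(k_c)/2$ if $K$ is large enough. Fix such a $K$.

*Case 2: $H<n\le K/\delta_a$.* By (B.5) and (B.6), $s/L\le\zeta(1+o(1))$ and $s/R\ge cn\beta$. Since $1-\zeta\ge e^{-2K}$,

$$
\frac{F_1(k)}{F_1(k_c)}=\frac{\{1-\zeta+o(\zeta)+O(e_n)\}^2}{1-s/L}\le1-\frac\zeta2+Ce_n,
$$

$$
\frac{F_2(k)}{F_2(k_c)}=\frac{\{1-\zeta+o(\zeta)+O(e_n)\}^2}{1+s/R}\le1-\frac\zeta2+Ce_n-c\min(1,n\beta).
$$

It follows that

$$
x^{-2}\{F(k_c)-F(k)\}\ge cDn\delta_a+c\beta\min(1,n\beta)-CDe_n .
$$

By (A.3), $|x|(\delta_a+\beta)\ge c/\ell^2$. Hence $e_n/\{n(\delta_a+\beta)\}\le C\ell^3/\sqrt H\to0$. If $\beta\le\delta_a$, the first term on the right dominates the last. If $\beta>\delta_a$, then $D\le3\beta$, and the second term dominates the last. ∎

For $\gamma=1/2$ and $\lambda>0$, define

$$
\Psi_T(k,p):=\frac{(Tp+z_k^2-y_0^2-k)^2}{4\sum_{t\le k}z_{t-1}^2}+\frac{(Tp+z_k^2-z_T^2+T-k)^2}{4\sum_{t>k}z_{t-1}^2}.
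$$

Let $\psi(p):=\Psi_T(k_c,p)$, and let $M$ be the maximum of $\Psi_T(k,0)$ over admissible $k$. Since $\psi(0)\le M$, we can write

$$
\psi(p)-M=\tfrac12\psi''(p-\rho_T^2)(p+p_0)\qquad\text{with }\rho_T,p_0\ge0 .
$$

**Lemma 5.** *Let $\gamma=1/2$ and $\lambda>0$. Then $(\rho_T,B_a/T^2,B_b/T^2)\Rightarrow(\rho,J_a,J_b)$ and $E\rho_T^2=O(1)$. For $x=v\sqrt T$ with $v_0\le|v|\le\ell^4$, the following hold.*

*(i) If $v^2\le\rho_T^2-1/\ell$, some admissible $k$ has $F(k)>F(k_c)$.*

*(ii) If $v^2\ge\rho_T^2+1/\ell$, the conclusions of Lemma 4 hold for admissible $k$.*

**Proof.** The weak convergence follows from $z_{\lfloor rT\rfloor}/\sqrt T\Rightarrow Z(r)$ and the continuous mapping theorem. The first term of $\psi(\rho_T^2)$ is at most $M$, so $\rho_T^2\le2+2(MB_a/T^2)^{1/2}$. The moment bound then follows from Hölder's inequality and the last statement of Lemma 3.

On $\mathcal G_T$, the denominators of $\Psi_T$ lie between $cT^2/\ell^2$ and $CT^2\ell^2$, and $\psi''\ge\ell^{-2}$. Since $\bar a\le1/2$,

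$$
\sum_t(xd_t+w_t)^2=O(T^{2-\nu}),\qquad y_k^2=x^2d_k^2+z_k^2+O(T^{1-\nu}).
$$

Together with (B.4), this gives $F(k)=\Psi_T(k,v^2d_k^2)+O(T^{-\nu})$.

For $|k-k_c|>T^{3/4}$, $d_k$ is negligible. For $|k-k_c|\le2T^{3/4}$ and $0\le p\le\ell^8$, we have $\Psi_T(k,p)=\psi(p)+O(T^{-\nu})$. Hence, over admissible $k$,

$$
\max_{|k-k_c|>T^{3/4}}F(k)=M+O(T^{-\nu}),\qquad F(k)=\psi(v^2d_k^2)+O(T^{-\nu})\quad\text{if }|k-k_c|\le T^{3/4}.
$$

In case (i), $\psi(v^2)-M\le-c\ell^{-3}$, which proves the claim.

In case (ii), $\psi(v^2)-M\ge c\ell^{-3}$, so all dates with $|k-k_c|>T^{3/4}$ lose to $k_c$. For the others, let $\zeta=1-d_k^2$. Convexity gives

$$
\psi(v^2)-\psi(v^2d_k^2)\ge\zeta\{\psi(v^2)-\psi(0)\}\ge c\zeta\ell^{-3}.
$$

So all dates with $\zeta\ge\exp(-\sqrt{\log T})$ lose as well.

The same approximations give $TD=\psi'(v^2)+O(T^{-\nu})\ge\ell^{-3}/2$. They also show that $\alpha,\beta,\alpha_0,\beta_0$ are $O(\ell^{10}/T)=o(\underline\delta)$. Since $L^{-1}+R^{-1}\le C\ell^2/T^2$, we obtain (B.7).

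There remain the dates $k=k_c-n$ with $n>H$ and $\zeta<\exp(-\sqrt{\log T})$, and their counterparts on the right. Here $\zeta\sim2n\delta_a$. Also $e_n=o(n\delta_a)$, because $|x|\delta_a\ge c$. By (B.6),

$$
\xi=N_{k_c}-N_k-\alpha s\sim x^2\zeta/2,\qquad s=o(L).
$$

By (B.7), the right side of (B.1) is at least $D\xi(2-C\ell^{14}\zeta)>0$. The dates on the right of $k_c$ are treated in the same way. ∎

**Lemma 6.** *If (B.7) holds, then for $1\le n\le H$ the differences $SSR(k_c-n)-SSR(k_c)$ and $SSR(k_c+n)-SSR(k_c)$ are positive multiples of, respectively,*

$$
X_n^-+n\mu_a(1+o(1))+o(1)\qquad\text{and}\qquad X_n^++n\mu_b(1+o(1))+o(1).\tag{B.8}
$$

**Proof.** Let $k=k_c-n$. On $I$ we have $y_{t-1}=x(1+O(T^{-\nu}))$. Hence $s\sim nx^2=o(L)$, and by (1),

$$
\xi=(\delta_a-\alpha)s+|x|\{X_n^-+o(1)\}.
$$

Divide the right side of (B.1) by $2D|x|$. Its first two terms become

$$
n|x|(\delta_a-\alpha/2+\beta/2)(1+o(1))+X_n^-+o(1).
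$$

We have $\alpha_0\le\delta_a$ and $\mu_a\ge|x|(\delta_a+\beta_0)/2$. So (B.7) implies $|x|(\delta_a-\alpha/2+\beta/2)=\mu_a(1+o(1))$ and $|\alpha|\le2\delta_a$. After the division, the last term of (B.1) is at most

$$
\ell^{14}\xi^2/|x|^3\le C\ell^{14}\big(n^2\delta_a^2|x|+n^2\ell^2/|x|\big)=o(n\mu_a+1).
$$

For $k=k_c+n$, we have $\xi=(\delta_b-\beta)s+|x|\{X_n^++o(1)\}$, and the same calculation applies. ∎
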